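# Local null space conditions and proper efficiency in convex composite multi-objective programming

Claude

*Autonomous unpublished manuscript*

Jeyakumar and Yang proved that a Kuhn–Tucker point of a convex composite multi-objective problem is efficient if it is linked to every feasible point by a null space relation. We show that, on an open set, the relation is needed only between points with nearby images under the inner maps, provided that the image of the open set is locally closed and the image of the feasible set is closed and connected. If the latter image is also bounded, Kuhn–Tucker points are properly efficient, with no restriction on the weights in the relation. The inner maps need only be locally Lipschitz and Gâteaux differentiable. For smooth inner maps in finite dimensions and compact connected feasible sets, we obtain a version that involves only the active constraints. Under a constant rank assumption it reduces to a test on first and second derivatives at single points.

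*Key words:* Convex composite problems, null space conditions, sufficient conditions, proper efficiency, local-to-global principles.

## 1. Introduction

We study the convex composite multi-objective problem

$$\text{(P)}\qquad \text{V-minimize}\quad (f_1(F_1(x)),\dots,f_p(F_p(x)))$$
$$\text{subject to}\quad x\in C,\quad g_j(G_j(x))\le 0,\ j=1,\dots,m.$$

Here $C$ is a convex subset of a Banach space $X$, the functions $f_i,g_j:\mathbb R^n\to\mathbb R$ are convex, and the $\mathbb R^n$-valued maps $F_i,G_j$ are locally Lipschitz and Gâteaux differentiable on an open set containing $C$. The feasible set is denoted by $\Omega$. We put $q=p+m$ and collect the inner maps as the *blocks* of

$$K=(K_1,\dots,K_q)=(F_1,\dots,F_p,G_1,\dots,G_m),$$

which takes values in $Y=(\mathbb R^n)^q$.

A point $a\in\Omega$ satisfies the Kuhn–Tucker conditions if there are $\tau_i>0$, $\lambda_j\ge0$, $v_i\in\partial f_i(F_i(a))$ and $w_j\in\partial g_j(G_j(a))$ with

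$$\text{(KT)}\qquad \lambda_jg_j(G_j(a))=0,\qquad \sum_i\tau_iv_i^{\mathrm T}F_i'(a)+\sum_j\lambda_jw_j^{\mathrm T}G_j'(a)\in(C-a)^+.$$

The dual cone $(C-a)^+$ is $\{0\}$ when $C$ is open. A pair $(x,a)$ satisfies the *null space relation* if there are $\mu\in C-a$ and weights $\alpha_r>0$ with

$$\text{(NR)}\qquad K_r(x)-K_r(a)=\alpha_rK_r'(a)\mu,\quad r=1,\dots,q.$$

The generalized null space condition (GNC) of Jeyakumar and Yang [12] requires (NR) for all $x,a\in C$. Their sufficiency theorem [12, Theorem 3.1] states that a point $a$ satisfying (KT) is efficient if (NR) holds for every feasible $x$. For proper efficiency they require all weights to equal one [12, Theorem 3.2].

Later work relaxed the convexity of the outer functions or modified the relation, but kept hypotheses that compare points arbitrarily far apart [16, 18, 19]. The same is true of KT-invexity [14]. Hidden convexity arguments [7, 13] reach global optimality through a convex reformulation of the whole problem. Two examples show what the present results add.

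**Example 1.1.** Let the inner maps be real valued and $C^1$ on an open subset of $\mathbb R^d$. Then (GNC) asks, for every pair of points, for a direction in which the $q$ derivatives have the same signs as the $q$ increments. If $\Omega$ is compact and connected, Corollary 4.1 replaces this by a rank test on the gradients of the objectives and the active constraints, and gives proper efficiency. The test can succeed when (GNC) fails.

**Example 1.2.** Pseudolinear inner functions satisfy (GNC) with weights that generally differ from one. Chew and Choo [5] obtained proper efficiency for pseudolinear programs under a boundedness condition on the weights. Choo [6] treated linear fractional programs on polytopes; see [10] for unbounded sets. Corollary 3.2 needs no condition on the weights. It applies to all inner maps that satisfy (GNC) on an open set, if $K(C)$ is locally closed and $K(\Omega)$ is compact.

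Our main result, Theorem 3.1, makes the null space hypothesis local and, for compact $K(\Omega)$, strengthens the conclusion to proper efficiency. It uses topological assumptions that [12] does not need: $C$ is open, $K(C)$ is locally closed near $K(\Omega)$, and $K(\Omega)$ is closed and connected. Examples show that the assumptions on $C$ and $K(\Omega)$ cannot be dropped.

Passing from local to global properties on a connected set is an old idea. It underlies the Tietze–Nakajima theorem and its versions for maps [3], and the work of Wulbert [21] and Braess [4] on nonlinear Chebyshev approximation under a Haar condition. Bestuzheva and Hijazi [2] used it for smooth scalar programs in two variables with linearly independent active gradients. Here no constraint qualification is assumed, the derivatives in Theorem 3.1 may be discontinuous, and ties between objectives and their trade-off ratios have to be controlled.

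Section 2 proves a local-to-global principle for finite families of functions. Section 3 contains the main theorem, and Section 4 gives the pointwise conditions for smooth inner maps. Section 5 characterizes properly efficient solutions and presents the counterexamples.

## 2. Efficient solutions and a local-to-global principle

For $a,x\in\Omega$ write $\Delta_i(x)=f_i(F_i(x))-f_i(F_i(a))$. The point $x$ *dominates* $a$ if all $\Delta_i(x)\le0$ and one of them is negative. The point $a$ is *efficient* if no feasible point dominates it, and *weakly efficient* if no feasible point makes every $\Delta_i$ negative. It is *properly efficient* [8] if there is $c>0$ with

$$-\Delta_i(x)\le c\max\{0,\Delta_1(x),\dots,\Delta_p(x)\}\quad\text{for all } i \text{ and all } x\in\Omega. \tag{2.1}$$

We use Tucker's theorem [20] in the following form. For finitely many linear functionals $\ell_k$, $k\in I$, on a finite dimensional space $L$, there is a unique set $S\subset I$ for which there exist $c_k>0$ and $v\in L$ with

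$$\sum_{k\in S}c_k\ell_k=0,\qquad \ell_k(v)=0\ \ (k\in S),\qquad \ell_k(v)<0\ \ (k\notin S).$$

We call $S$ the *Tucker set* and $v$ a *Tucker vector*. Every index in $S$ belongs to a *positive circuit*, that is, a minimal linearly dependent subfamily of $S$ whose relation has positive coefficients. To see this, decompose $(c_k)$ along the extreme rays of the cone of nonnegative relations.

The next definition lists the properties of linear families that we need. Let $\varphi_k$, $k\in I$, be finitely many continuous functions on a metric space $Z$. For $z\in Z$ and $S\subset I$, put $\bar\varphi_k=\varphi_k-\varphi_k(z)$ and

$$P=\{\bar\varphi_k\le0,\ k\in I\},\qquad P^\circ=\{\bar\varphi_k=0,\ k\in S\}\cap\{\bar\varphi_k<0,\ k\notin S\}.$$

The family is *linear-like at $z$ with core $S$* if every neighbourhood $U$ of $z$ contains an open neighbourhood $V$ of $z$ such that:

- **(L1)** for some $c>0$, $|\bar\varphi_k|\le c\max_{l\in S}\bar\varphi_l$ on $V$ for all $k\in S$;
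- **(L2)** every point of $P\cap V$ is a limit of points of $P^\circ$;
- **(L3)** any two points of $P\cap V$ are joined by a path in $P\cap U$, and by a path in $P^\circ\cap U$ if both lie in $P^\circ$.

The empty family is allowed, with $P=P^\circ=Z$.

The first lemma is a connectedness argument of mountain pass type (cf. [1]).

**Lemma 2.1.** *Let $\varphi$ be continuous on a compact, connected, locally path connected metric space $\Pi$. Suppose that every $z$ with $\varphi(z)\ge0$ satisfies one of the following:*

*(A) $z$ is a local minimizer of $\varphi$;*

*(B) $z$ has an open neighbourhood $V$ such that $V\cap\{\varphi\le\varphi(z)\}$ lies in the closure of $\{\varphi<\varphi(z)\}$, and $V$ meets only one path component of $\{\varphi<\varphi(z)\}$.*

*Then $\{\varphi\le0\}$ is connected. If $\varphi$ has a local minimizer with value $0$, then $\varphi\ge0$ on $\Pi$.*

**Proof.** For $t\ge0$, let $\Pi_t=\{\varphi\le t\}$ and let $A_t$ be the set of local minimizers with value $t$. The set $A_t$ is open in $\Pi_t$, and by (B) so is its complement. The second assertion therefore follows from the first.

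Let $x,y\in\Pi_0$, and let $t$ be the infimum of those $s\ge0$ for which $x$ and $y$ lie in one component of $\Pi_s$. These components are nested compact connected sets. Their intersection is a connected set $\Gamma\subset\Pi_t$ containing $x$ and $y$, so it suffices to show that $t=0$.

Suppose that $t>0$. Since $x\notin A_t$, the set $\Gamma$ misses $A_t$. Put $O=\{\varphi<t\}$. Every $z\in\Gamma$ lies in the closure of $O$ and has a neighbourhood meeting exactly one path component of $O$. This follows from (B) if $\varphi(z)=t$, and from local path connectedness otherwise. That path component is a locally constant function of $z\in\Gamma$, hence constant. Thus a path in $O$ joins $x$ to $y$. The maximum of $\varphi$ on this path is less than $t$, which contradicts the choice of $t$. □

**Proposition 2.1.** *Let $\varphi_1,\dots,\varphi_N$ be continuous on a metric space $Z$, and let $1\le s\le N$. Suppose that, at every $z\in Z$, every subfamily of $\{\varphi_k:\varphi_k(z)\ge0\}$ is linear-like. Let $\Pi$ be a compact component of $\{\varphi_k\le0,\ k>s\}$. Suppose that $\varphi_1,\dots,\varphi_s$ vanish at some $a\in\Pi$ and have core $\{1,\dots,s\}$ there. Then for every compact set $D\subset\Pi\cap\{\varphi_k<0,\ k>s\}$ there is $c>0$ with*

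$$|\varphi_k|\le c\max_{l\le s}\varphi_l\quad\text{on } D,\qquad k=1,\dots,s. \tag{2.2}$$

**Proof.** By (L3), applied to the active inequalities, any set defined by some of the inequalities $\varphi_k\le0$ is locally path connected. In particular, its components are relatively open. Hence, for $J\subset\{1,\dots,s\}$, the compact set

$$\Pi^J=\Pi\cap\{\varphi_l\le0,\ l\in J\}$$

is locally path connected, and near each of its points it is defined by the inequalities active there.

Let $k\le s$, $k\notin J$, and let $z\in\Pi^J$ satisfy $\varphi_k(z)\ge0$. We check (A) or (B) for $\varphi_k$ on $\Pi^J$. Consider the family formed by $\varphi_k$ and the inequalities active at $z$. Near $z$, its set $P$ coincides with $\Pi^J\cap\{\varphi_k\le\varphi_k(z)\}$. If $k$ is in the core, (L1) gives (A).

If $k$ is not in the core, then near $z$ the set $P^\circ$ lies in $O=\Pi^J\cap\{\varphi_k<\varphi_k(z)\}$, and (L2) gives the first part of (B). The path components of $O$ are open in $\Pi^J$. By (L2), each of them that meets $V$ also meets $P^\circ\cap V$, and by (L3) there is only one such component. Thus (B) holds.

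Lemma 2.1 and induction on $|J|$ now show that every $\Pi^J$ is connected. Take $J=\{1,\dots,s\}\setminus\{k\}$. By (L1), $a$ is a local minimizer of $\varphi_k$ on $\Pi^J$, so Lemma 2.1 gives $\varphi_k\ge0$ on $\Pi^J$. Since $k$ is arbitrary,

$$z\in\Pi,\quad \max_{l\le s}\varphi_l(z)\le0\quad\Longrightarrow\quad\varphi_1(z)=\dots=\varphi_s(z)=0. \tag{2.3}$$

By compactness, it suffices to prove (2.2) near each $z\in D$. If $\max_{l\le s}\varphi_l(z)>0$, this follows from continuity. Otherwise $\varphi_1,\dots,\varphi_s$ vanish at $z$. The set $\Pi$ is a neighbourhood of $z$ in $Z$, because the remaining inequalities are strict there. By (L2) and (2.3), the core of $\varphi_1,\dots,\varphi_s$ at $z$ must be $\{1,\dots,s\}$. Then (L1) is the required estimate. □

## 3. Sufficient optimality conditions under a local null space condition

In this section $C$ is open and $M=K(C)$. We introduce the *local null space condition*:

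**(LNC)** Every point of $K(\Omega)$ has an open neighbourhood $W\subset Y$ such that $M\cap W$ is closed in $W$, and (NR) holds for all $x,a\in C$ with $K(x),K(a)\in W$.

**Theorem 3.1.** *Assume that $C$ is open, that (LNC) holds, and that $K(\Omega)$ is closed and connected. If $a\in\Omega$ satisfies (KT), then $a$ is an efficient solution of (P). If $K(\Omega)$ is also bounded, then $a$ is properly efficient.*

The proof rests on four lemmas, in which $W$ is a fixed set as in (LNC). For $y\in M\cap W$, choose any $b\in C$ with $K(b)=y$ and put $L_y=K'(b)X$. A *block functional* is a linear map $y\mapsto w^{\mathrm T}y_r$ on $Y$, and a *block function* is a block functional plus a constant. By (NR),

$(*)$ for $y,y'\in M\cap W$ there is $v\in L_y$ such that each $v_r$ is a positive multiple of $y'_r-y_r$.

In particular, every block functional has the same sign at $v$ as at $y'-y$.

A *chart at $y$* is a tuple $\pi=(\pi_1,\dots,\pi_d)$ of block functionals that maps $L_y$ isomorphically onto $\mathbb R^d$. Block functionals span the dual of $Y$, so any family of them that is independent on $L_y$ extends to a chart.

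The first lemma uses Brouwer's theorem in place of the inverse function theorem, as Halkin [9] did.

**Lemma 3.1.** *Let $y\in M\cap W$.*

*(a) If $\pi$ is a chart at $y$, then for small $z\in\mathbb R^d$ there is $\eta(z)\in M$ with $\pi(\eta(z)-y)=z$ and $\eta(z)=y+(\pi|_{L_y})^{-1}z+o(|z|)$.*

*(b) If finitely many block functionals vanish at $v\in L_y$, then for small $t>0$ there are points $y_t=y+tv+o(t)$ in $M$ such that these functionals vanish at $y_t-y$.*

**Proof.** (a) Choose a linear map $T:\mathbb R^d\to X$ with $K'(b)T=(\pi|_{L_y})^{-1}$. A locally Lipschitz, Gâteaux differentiable map on a finite dimensional space is Fréchet differentiable. Hence $\Phi(u)=\pi(K(b+Tu)-y)$ is continuous near $0$, and $\Phi(u)=u+o(|u|)$. For small $z$, the map $u\mapsto z+u-\Phi(u)$ sends the ball $|u|\le2|z|$ into itself. It has a fixed point $u$, which satisfies $\Phi(u)=z$ and $u=z+o(|z|)$. Put $\eta(z)=K(b+Tu)$.

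(b) Choose a maximal subfamily that is independent on $L_y$, extend it to a chart $\pi$, and put $y_t=\eta(t\pi v)$. The subfamily vanishes at $y_t-y$, and hence at the vector $v'\in L_y$ that $(*)$ assigns to $y$ and $y_t$. The remaining functionals are combinations of the subfamily on $L_y$. They therefore vanish at $v'$, and so at $y_t-y$. □

Write $[y,y']$ for the set of $u\in Y$ with $u_r=y_r+\theta_r(y'_r-y_r)$ and $0\le\theta_r\le1$ for all $r$. Write $]y,y'[$ for the set obtained with $0<\theta_r<1$.

**Lemma 3.2.** *Let $B\subset W$ be a product of $q$ closed balls, and let $y,y'\in M\cap B$. Then $y$ is a limit of points of $M\cap\,]y,y'[$, and $y$ is joined to $y'$ by a path in $M\cap[y,y']$.*

**Proof.** Take $v$ from $(*)$. Apply Lemma 3.1(b) to functionals that span, in each block, the annihilator of $v_r$. Then $(y_t-y)_r=(t+o(t))v_r$, so $y_t\in\,]y,y'[$ for small $t>0$. This part does not use the closedness of $M\cap W$.

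Give $Y$ the norm $\sum_r|y_r|$, with Euclidean norms on the blocks. A point is metrically between $y$ and $y'$ exactly when it lies in $[y,y']$. By the first part, any two distinct points of the compact set $M\cap B$ have a third point of that set between them. By Menger's theorem [15], any two points of such a compact metric space are joined in it by an isometric image of an interval. This path lies in $[y,y']$. □

The next lemma shows that $M\cap W$ is an everywhere differentiable manifold with a monotonicity property. That property will take the place of continuity of $K'$.

**Lemma 3.3.** *Let $\pi$ be a chart at $y\in M\cap W$. Then $u\mapsto\pi(u-y)$ maps a neighbourhood of $y$ in $M$ homeomorphically onto an open cube $Q$ centred at $0$. Its inverse $\eta$ is differentiable at every $z\in Q$, with $\eta'(z)=(\pi|_{L_{\eta(z)}})^{-1}$. For every block functional $\ell$, the function $\ell\circ\eta$ is monotone on each segment in $Q$ parallel to a coordinate axis.*

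**Proof.** Let $B\subset W$ be a product of closed balls centred at $y$, and put

$$E_z=\{u\in M\cap B:\pi(u-y)=z\}.$$

By $(*)$, $E_0=\{y\}$. By compactness and Lemma 3.1(a), $E_z$ is nonempty and contained in $\operatorname{int}B$ for all $z$ in a small open cube $Q$.

Suppose that a block functional $\ell$ is not constant on $E_z$, and let $u$ maximize it there. By $(*)$ there is $v\in L_u$ with $\pi v=0$ and $\ell(v)<0$. Lemma 3.1(b), applied to $-v$, gives points of $E_z$ at which $\ell$ is larger, a contradiction. Hence $E_z$ is a single point $\eta(z)$. The map $\eta$ is continuous, because it is bounded and its graph is closed in $Q\times Y$.

Let $u=\eta(z)$. By Lemma 3.1(b), $\pi$ is injective on $L_u$, since otherwise $E_z$ would contain a second point. Let $e_k$ be a coordinate vector. Applying $(*)$ to $u$ and $\eta(z+\varepsilon e_k)$ shows that $e_k\in\pi L_u$. So $\pi$ is a chart at $u$, and Lemma 3.1(a) gives the formula for $\eta'(z)$.

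Finally, let $z,z'\in Q$ differ in one coordinate only. Under $u\mapsto\pi(u-y)$, the path of Lemma 3.2 from $\eta(z)$ to $\eta(z')$ is mapped onto the segment from $z$ to $z'$. Hence $\eta$ maps this segment into $[\eta(z),\eta(z')]$, where $\ell$ lies between its end values. Since this holds for all such pairs, $\ell\circ\eta$ is monotone. □

**Lemma 3.4.** *Every finite family of block functions is linear-like on $M$ at every $y\in M\cap W$. Its core is the Tucker set $S$ of the linear parts on $L_y$.*

**Proof.** It suffices to prove (L1) for a positive circuit $\ell_0,\dots,\ell_s$ on $L_y$. Extend $\ell_1,\dots,\ell_s$ to a chart, write its coordinates as $(z,\zeta)\in\mathbb R^s\times\mathbb R^{d-s}$, and put

$$h(z,\zeta)=\ell_0(\eta(z,\zeta)-y).$$

By $(*)$ at $y$ and the positive relation,

$$h(0,\zeta)=0,\qquad h(\varepsilon e_k,0)<0\quad(k=1,\dots,s,\ \varepsilon>0\text{ small}).$$

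If $s=0$, then $h=0$ and there is nothing more to prove.

Let $s\ge1$, and let $\zeta_\nu$ be the vertices of a small closed cube $Q'$ centred at $0$ in $\mathbb R^{d-s}$. Apply $(*)$ at $y_\nu=\eta(0,\zeta_\nu)$ to the point $\eta(\varepsilon e_k,0)$. This gives $v\in L_{y_\nu}$ with $\pi v=(te_k,\xi)$, $t>0$ and $\ell_0(v)<0$. By Lemma 3.3 and the identity $h(0,\cdot)=0$, we have $\ell_0(v)=t\,\partial_{z_k}h(0,\zeta_\nu)$. Therefore

$$h(z,\zeta_\nu)=-c_\nu^{\mathrm T}z+o(|z|),$$

where all components of $c_\nu$ are positive.

By the monotonicity in Lemma 3.3, for $\zeta\in Q'$ the value $h(z,\zeta)$ lies between the least and the greatest of the finitely many values $h(z,\zeta_\nu)$. Thus, uniformly in $\zeta\in Q'$,

$$h(z,\zeta)=O(|z|),\qquad h(z,\zeta)\ge\min_\nu(-c_\nu^{\mathrm T}z)-o(|z|).$$

Each function $\max\{z_1,\dots,z_s,-c_\nu^{\mathrm T}z\}$ is positive on the unit sphere. So there is $\gamma>0$ with $\max\{z_1,\dots,z_s,h(z,\zeta)\}\ge\gamma|z|$ for small $z$. This proves (L1).

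Now let $V=M\cap\operatorname{int}B$, where $B$ is a sufficiently small product of balls centred at $y$. Lemma 3.1(b), applied to a Tucker vector, gives a point $y^\circ\in P^\circ\cap V$. If $u\in P\cap V$, then $\bar\varphi_k(u)=0$ for $k\in S$ by (L1), so $M\cap\,]u,y^\circ[\,\subset P^\circ$. The first part of Lemma 3.2 gives (L2), and its second part gives (L3). □

**Proof of Theorem 3.1.** Let $Z$ be the union of the sets $M\cap W$ in (LNC). It is locally compact, open in $M$, and contains $K(\Omega)$. Let $\varphi_1,\dots,\varphi_s$ be the block functions

$$\tau_iv_i^{\mathrm T}(y_i-F_i(a))\quad(i=1,\dots,p),\qquad \lambda_jw_j^{\mathrm T}(y_{p+j}-G_j(a))\quad(\lambda_j>0),$$

in this order. By (KT), their linear parts sum to zero on $K'(a)X$. By Lemma 3.4, their core at $K(a)$ is $\{1,\dots,s\}$.

Let $D\subset K(\Omega)$ be a compact connected set containing $K(a)$. Choose $\rho$ with $D\subset(-\rho,\rho)^{nq}$. The set $K(\Omega)\cap[-\rho,\rho]^{nq}$ is compact, so it has an open neighbourhood $O$ in $Z$ whose closure in $Z$ is compact.

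For each $u$ in the boundary of $O$ in $Z$, there is a block function that is positive at $u$ and negative on $D$. If a coordinate of $u$ exceeds $\rho$ in modulus, take that coordinate or its negative, minus $\rho$. Otherwise $g_j(u_{p+j})>0$ for some $j$, and we take

$$y\mapsto\tfrac12g_j(u_{p+j})+w^{\mathrm T}(y_{p+j}-u_{p+j}),\qquad w\in\partial g_j(u_{p+j}), \tag{3.1}$$

which is everywhere less than $g_j(y_{p+j})$.

By compactness, we can choose finitely many of these functions, $\varphi_{s+1},\dots,\varphi_N$, whose maximum is positive on the boundary of $O$. The component $\Pi$ of $\{y\in Z:\varphi_k(y)\le0,\ k>s\}$ that contains $D$ then lies in $O$, and so is compact. Lemma 3.4 and Proposition 2.1 give

$$|\varphi_k|\le c\max_{l\le s}\varphi_l\quad\text{on }D,\qquad k=1,\dots,s. \tag{3.2}$$

Up to this point we have used only $\tau_i\ge0$.

Let $x\in\Omega$ with $K(x)\in D$. By convexity, $\varphi_i(K(x))\le\tau_i\Delta_i(x)$ for $i\le p$. The function belonging to constraint $j$ is at most $\lambda_jg_j(G_j(x))\le0$. Hence (3.2) yields

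$$-\tau_i\Delta_i(x)\le c\max\{0,\tau_1\Delta_1(x),\dots,\tau_p\Delta_p(x)\}. \tag{3.3}$$

If $K(\Omega)$ is bounded, take $D=K(\Omega)$. Since $\tau_i>0$, (3.3) gives (2.1).

In general, Lemma 3.2 and the convexity of the $g_j$ show that $K(\Omega)$ is locally path connected, hence path connected. Given $x\in\Omega$, let $D$ be a path from $K(a)$ to $K(x)$. Then (3.3) shows that $x$ does not dominate $a$. □

The theorem implies that the null space relation itself passes from nearby pairs to all feasible pairs.

**Corollary 3.1.** *If $C$ is open, (LNC) holds, and $K(\Omega)$ is closed and connected, then (NR) holds for all $x,a\in\Omega$.*

**Proof.** Put $\delta_r=K_r(x)-K_r(a)$. If (NR) fails, the subspace $\{t\in\mathbb R^q:(t_r\delta_r)_r\in K'(a)X\}$ contains no positive vector. By Stiemke's alternative, its orthogonal complement contains a nonzero nonpositive vector. That is, there are $u_r\in\mathbb R^n$ with $\sum_ru_r^{\mathrm T}K_r'(a)=0$ and $u_r^{\mathrm T}\delta_r\le0$ for all $r$, with one inequality strict.

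Keep the constraints of (P) and take the $q$ objectives $u_r^{\mathrm T}K_r$. This only repeats blocks, so the assumptions of Theorem 3.1 still hold. The point $a$ satisfies (KT) for the new problem and is dominated by $x$, a contradiction. □

**Corollary 3.2.** *Assume that $C$ is open, (GNC) holds, $K(C)$ is locally closed, and $K(\Omega)$ is compact. Then every feasible point satisfying (KT) is properly efficient.*

**Proof.** Condition (LNC) holds, so only the connectedness of $K(\Omega)$ is in question. The first part of Lemma 3.2 applies with $W=Y$. By the convexity of the $g_j$, it gives a third point of $K(\Omega)$ between any two distinct ones. Menger's theorem then shows that $K(\Omega)$ is connected. □

## 4. Pointwise conditions for smooth inner maps

In this section $X=\mathbb R^d$, $C$ is open and $K$ is $C^1$. We can then discard the weights, their signs, and the inactive constraints. For $R\subset\{1,\dots,q\}$ and $b\in C$, the *pointwise null space condition* is the following:

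**(PNC)** Whenever $\sum_{r\in R}w_r^{\mathrm T}K_r'(b)=0$ and $r_0\in R$, there is a neighbourhood of $b$ on which the equations $w_r^{\mathrm T}(K_r(x)-K_r(b))=0$, $r\in R\setminus\{r_0\}$, imply the same equation for $r_0$.

The neighbourhood may depend on $b$ and on the $w_r$. If (NR) holds for $(x,b)$ for all $x$ near $b$, then (PNC) holds at $b$. For $\bar x\in\Omega$, let $R(\bar x)$ consist of the objective blocks and the blocks of the constraints active at $\bar x$.

**Theorem 4.1.** *Let $C\subset\mathbb R^d$ be open, $K$ be $C^1$, and $\Omega$ be compact and connected. Assume that, for each $\bar x\in\Omega$, (PNC) holds for $R(\bar x)$ at all points near $\bar x$. Then every feasible point satisfying (KT) is properly efficient.*

**Proof.** Suppose that (PNC) holds for $R$ at $b$. Consider finitely many functions $\varphi_k$ of the form $w^{\mathrm T}(K_r(\cdot)-K_r(b))$ with $r\in R$. We first show that they are linear-like at $b$, with core the Tucker set $S$ of their gradients. Observe that

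$(\dagger)$ if $\nabla\varphi_0(b)=\sum_{k=1}^sc_k\nabla\varphi_k(b)$, then near $b$ the equations $\varphi_1=\dots=\varphi_s=0$ imply $\varphi_0=0$.

Indeed, group the terms of $\varphi_0-\sum_kc_k\varphi_k$ by blocks, and apply (PNC) with $r_0$ the block of $\varphi_0$.

Choose a maximal subfamily of $S$ with independent gradients at $b$. Take it as the part $z$ of a system of $C^1$ coordinates $(z,\zeta)$ centred at $b$. By $(\dagger)$, $\varphi_k(0,\zeta)=0$ for $k\in S$. The mean value theorem gives

$$\varphi_k(z,\zeta)=\ell_k(z)+o(|z|)\quad\text{as }(z,\zeta)\to0,\qquad k\in S.$$

The linear functions $\ell_k$ satisfy a positive relation and include all coordinates of $z$. Hence $\max_{k\in S}\ell_k(z)>0$ for $z\ne0$, and (L1) follows. In particular, $P\subset\{z=0\}$ near $b$.

In these coordinates a Tucker vector has the form $(0,e)$. We now work in $\{z=0\}$. Near $0$, each $\varphi_k$ with $k\notin S$ decreases strictly in the direction $e$. Fix a small $t_0>0$, and then $\delta>0$ so small that the ball of radius $\delta$ about $t_0e$ lies in $P^\circ$. If $\zeta\in P$ and $|\zeta|<\delta$, the points $\zeta+te$, $0<t\le t_0$, lie in $P^\circ$, and the last of them lies in that ball. Since $t_0$ and $\delta$ can be taken arbitrarily small, (L2) and (L3) follow.

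Let $Z$ be the union of open neighbourhoods of the points $\bar x\in\Omega$ on which (PNC) holds for $R(\bar x)$ and the constraints inactive at $\bar x$ stay negative. Repeat the proof of Theorem 3.1 in $Z$, with the block functions composed with $K$, with $D=\Omega$, and with $O$ a relatively compact neighbourhood of $\Omega$. Every boundary point of $O$ is infeasible, so only functions of the form (3.1) are added.

A function belonging to constraint $j$ is then nonnegative only where $g_j(G_j(x))\ge0$. Hence, at each point of $Z$, all nonnegative functions belong to a set of blocks for which (PNC) holds. Proposition 2.1 applies and gives (3.2) and (3.3) on $\Omega$. □

Under a constant rank assumption, (PNC) can be read off from derivatives at single points.

**Theorem 4.2.** *Let $U\subset C$ be open. Assume that, for every $R'\subset R$, the derivative of $(K_r)_{r\in R'}$ has constant rank on $U$.*

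*(a) If the $K_r$ are real valued and $C^1$, then (PNC) holds for $R$ throughout $U$.*

*(b) If the $K_r$ are $C^2$, then (PNC) holds for $R$ throughout $U$ if and only if, for all $x\in U$, $w_r\in\mathbb R^n$ and $e\in\mathbb R^d$,*

$$\sum_{r\in R}w_r^{\mathrm T}K_r'(x)=0,\quad w_r^{\mathrm T}K_r'(x)e=0\ \ (r\in R)\quad\Longrightarrow\quad\sum_{r\in R}w_r^{\mathrm T}K_r''(x)(e,e)=0. \tag{H}$$

**Proof.** Write $\psi_r=w_r^{\mathrm T}K_r$. Assume first that (PNC) and the premises of (H) hold at $x$. By $(\dagger)$, all $\psi_r$ are constant near $x$ on the level manifold through $x$ of a maximal subfamily with independent gradients. Take a $C^2$ curve in this manifold through $x$ with velocity $e$. Differentiating $\sum_r\psi_r$ twice along the curve gives the conclusion of (H).

For (a) and the converse in (b), let $b$, $w_r$ and $r_0$ be as in (PNC). Choose a minimal $R'\subset R\setminus\{r_0\}$ such that $\nabla\psi_{r_0}(b)$ lies in the span of the $\nabla\psi_r(b)$, $r\in R'$. These vectors are independent. Let $\mathcal N$ be the level manifold of $(\psi_r)_{r\in R'}$ through $b$, and let $T_x$ be the orthogonal complement of the $\nabla\psi_r(x)$, $r\in R'$. Near $b$, the projection of $\nabla\psi_{r_0}(x)$ onto $T_x$ is

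$$\rho(x)=\sum_{r\in R''}c_r(x)\nabla\psi_r(x),\qquad R''=R'\cup\{r_0\},\quad c_{r_0}=1.$$

We have $\rho(b)=0$, and $c_r(b)\ne0$ by minimality. It suffices to show that $\rho=0$ on $\mathcal N$ near $b$, since $\psi_{r_0}$ is then constant there. In case (a) this follows at once from the constant rank for $R''$.

In case (b), the $c_r$ are $C^1$. The linear map $(u_r)_{r\in R''}\mapsto\sum_rK_r'(x)^{\mathrm T}u_r$ has constant rank, so its pseudoinverse is bounded near $b$. It sends $(c_r(x)w_r)_r$ to $\rho(x)$. Its kernel therefore contains a vector $(u_r)$ with

$$u_r=c_r(x)w_r+O(|\rho(x)|).$$

For $r\in R'$, the vectors $K_r'(x)^{\mathrm T}u_r$ are within $O(|\rho(x)|)$ of the uniformly independent vectors $c_r(x)\nabla\psi_r(x)$. So each unit vector $e\in T_x$ is within $O(|\rho(x)|)$ of a vector $\tilde e$ orthogonal to all of them. By the kernel relation, $\tilde e$ is also orthogonal to $K_{r_0}'(x)^{\mathrm T}u_{r_0}$.

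Apply (H) to $\tilde e$ and $(u_r)$, extended by zeros. It shows that $H_x=\sum_{r\in R''}c_r(x)\nabla^2\psi_r(x)$ satisfies $e^{\mathrm T}H_xe=O(|\rho(x)|)$. By polarization, there is a constant $c$ such that, for $x$ near $b$,

$$|e^{\mathrm T}H_xe'|\le c\,|\rho(x)|\,|e|\,|e'|\qquad(e,e'\in T_x).$$

Let $\gamma$ be a short $C^1$ curve in $\mathcal N$ starting at $b$. When $|\rho(\gamma)|^2$ is differentiated, the terms containing derivatives of the $c_r$ vanish, because $\rho\perp\nabla\psi_r$ for $r\in R'$. Thus

$$\frac{d}{dt}|\rho(\gamma)|^2=2\rho(\gamma)^{\mathrm T}H_\gamma\gamma'\le2c\,|\gamma'|\,|\rho(\gamma)|^2.$$

Gronwall's inequality gives $\rho(\gamma)=0$. □

For two blocks, the identity and a real function with nonzero gradient, (H) is the known second order test for pseudolinearity (cf. [17]). Part (a) gives the following corollary. Its hypothesis is Janin's constant rank condition [11], with the objectives included.

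**Corollary 4.1.** *Let $F_i,G_j$ be real valued $C^1$ functions on an open set $C\subset\mathbb R^d$, and let $\Omega$ be compact and connected. Assume that, for each $\bar x\in\Omega$, every subfamily of $\{\nabla K_r:r\in R(\bar x)\}$ has constant rank near $\bar x$. Then every feasible point satisfying (KT) is properly efficient.* □

**Example 4.1.** Let $C=(0,\infty)^2$, $F_1=x_1$ and $F_2=x_2$, with arbitrary convex $f_1,f_2$, and take the constraints

$$G_1(x)=x_1x_2\ge1,\qquad G_2(x)=x_1x_2+x_1+x_2\le\tfrac72.$$

The feasible set is the compact, connected, nonconvex region

$$\tfrac12\le x_1\le2,\qquad 1/x_1\le x_2\le(\tfrac72-x_1)/(x_1+1).$$

Both constraints are active only at $(2,\frac12)$ and $(\frac12,2)$. Any two of the four gradients are independent, except $\nabla G_1$ and $\nabla G_2$ on the line $x_1=x_2$. So Corollary 4.1 applies. However, (NR) fails for the two corners: $G_1$ and $G_2$ take the same values at both, which forces $\mu=0$.

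## 5. Characterizations of properly efficient solutions

We now show that (KT) is also necessary in two common situations.

**Theorem 5.1.** *Assume the hypotheses of Theorem 3.1 with $K(\Omega)$ compact, or those of Theorem 4.1, and let $a\in\Omega$.*

*(a) If $g_j(G_j(x_0))<0$ for some $x_0\in C$ and all $j$, then $a$ is properly efficient if and only if it satisfies (KT).*

*(b) If each $f_i$ and $g_j$ is a maximum of finitely many affine functions, then efficiency, proper efficiency and (KT) are equivalent at $a$, without a constraint qualification.*

**Proof.** In both cases (KT) implies proper efficiency, and hence efficiency.

(a) Let (2.1) hold, and put $\varepsilon=1/(pc)$. For feasible $x$, (2.1) gives $\max_i\Delta_i\ge0$ and $\max_i\Delta_i+\varepsilon\sum_k\Delta_k\ge0$. So $a$ is weakly efficient for the convex composite objectives $f_i\circ F_i+\varepsilon\sum_kf_k\circ F_k$.

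By [12, Theorem 2.1], a weakly efficient point satisfies the relations in (KT) with nonnegative multipliers that are not all zero. Call these multipliers $(\sigma,\lambda)$. For the original objectives, the same relations hold with $\tau_i=\sigma_i+\varepsilon\sum_k\sigma_k$. If $\sigma\ne0$, this is (KT).

If $\sigma=0$, then $\tau=0$ and some $\lambda_j>0$. All the functions $\varphi_1,\dots,\varphi_s$ in (3.2) are then nonpositive at the feasible point $x_0$, and one is negative. This contradicts (3.2), which was proved for $\tau\ge0$.

(b) Let $a$ be efficient. Take the family of all active affine pieces of the $f_i$ and of the active $g_j$. It is linear-like at $K(a)$ by Lemma 3.4, or at $a$ by the proof of Theorem 4.1. If the core contained no piece of some $f_i$, the nearby points of $P^\circ$ given by (L2) would yield feasible points dominating $a$. So the core contains a piece of every $f_i$. Tucker's relation, grouped by blocks, is then (KT). □

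For linear fractional programs on polytopes, part (b) recovers Choo's theorem [6]. The remaining examples show that the assumptions on $C$ and $K(\Omega)$ in Theorem 3.1 are needed.

**Example 5.1** (openness of $C$). Let $C=\{(s,y,t):0\le s\le2,\ 0\le y\le1,\ t\ge0\}$, and put

$$\psi(s,y)=\max\{s-1,0\}^2\,y+s^2y^2,\qquad z=\psi(s,y)+t.$$

Minimize $(-y,z)$ subject to $z\le1$ and $s\le2$, with $K=(y,z,z,s)$. Then $K(C)$ is closed, and $K(\Omega)$ is compact and connected.

We check (NR) for all pairs $(x,a)$ with $|s(x)-s(a)|<1$. Give $\mu_s$ and $\mu_y$ the signs of the increments of $s$ and $y$. The component $\mu_t$ can be chosen to give $z'(a)\mu$ the required sign unless $t(a)=0$ and $z(x)\le z(a)$. That case splits as follows.

- If $z(a)>0$, both partial derivatives of $\psi$ are positive at $a$. Either $x=a$, or one of $s,y$ decreases. In the latter case $\psi'(a)\mu$ can be made negative, and then adjusted by $\mu_t\ge0$.
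- If $z(a)=0$ and $s(a)\le1$, then $z(x)=0$ and $\psi'(a)=0$. Take $\mu_t=0$.
- If $z(a)=0$ and $s(a)>1$, then $s(x)>0$ and $z(x)=0$. Hence $y(x)=y(a)=0$ and $\psi'(a)\mu=0$. Take $\mu_t=0$.

Thus (LNC) holds. At $a=(2,0,0)$ we have $-\nabla y+\nabla z=(0,0,1)\in(C-a)^+$, so (KT) holds. But $(0,1,0)$ dominates $a$.

**Example 5.2** (closedness of $K(\Omega)$). On $C=\{(r,t):1<r<2\}$, let

$$F_1=r\cos t,\qquad F_2=r\sin t,\qquad F_3=F_1+F_2+t/2,$$

and minimize $(F_1,F_2,-F_3)$. The image is connected and locally closed. Near each of its points it is the graph, over a rectangle, of a function $h(y_1,y_2)$ with positive partial derivatives. Such a graph satisfies (NR). If the first two increments have opposite signs, a tangent vector with those signs can give the third component any sign. Otherwise monotonicity determines the third sign. Every point satisfies (KT) with $\tau=(\partial_1h,\partial_2h,1)$, yet $(r,t+2\pi)$ dominates $(r,t)$.

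**Example 5.3** (connectedness and boundedness). Minimize $x\in\mathbb R$ subject to $|x^2-1|\le0$, with $K=(x,x^2)$. Condition (LNC) holds and $K(\Omega)$ consists of two points. The point $1$ satisfies (KT) but is not optimal.

Next, minimize $(x,-e^x)$ on $\mathbb R$, with $K=(x,e^x)$. Condition (GNC) holds and the image is closed and connected. Every point satisfies (KT), but none is properly efficient.

In [12], unit weights are motivated by the objectives $(x_1/x_2,\,x_2/x_1)$ at the point $(1,1)$. That point minimizes the sum of the two objectives, so it is in fact properly efficient by [8, Theorem 1]. The second problem in Example 5.3 confirms that (GNC) alone does not give proper efficiency. By Corollary 3.2, when $C$ is open and $K(C)$ is locally closed, this failure can occur only if $K(\Omega)$ is not compact.

## References

[1] A. Ambrosetti and P.H. Rabinowitz, "Dual variational methods in critical point theory and applications," *Journal of Functional Analysis* 14 (1973) 349–381.

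[2] K. Bestuzheva and H. Hijazi, "Invex optimization revisited," arXiv:1707.01554.

[3] C. Bjorndahl and Y. Karshon, "Revisiting Tietze–Nakajima: local and global convexity for maps," arXiv:math/0701745.

[4] D. Braess, "Kritische Punkte bei der nichtlinearen Tschebyscheff-Approximation," *Mathematische Zeitschrift* 132 (1973) 327–342.

[5] K.L. Chew and E.U. Choo, "Pseudolinearity and efficiency," *Mathematical Programming* 28 (1984) 226–239.

[6] E.U. Choo, "Proper efficiency and the linear fractional vector maximum problem," *Operations Research* 32 (1984) 216–220.

[7] I. Fatkhullin, N. He, G. Lan and F. Wolf, "Global solutions to non-convex functional constrained problems with hidden convexity," arXiv:2511.10626.

[8] A.M. Geoffrion, "Proper efficiency and the theory of vector maximization," *Journal of Mathematical Analysis and Applications* 22 (1968) 618–630.

[9] H. Halkin, "Implicit functions and optimization problems without continuous differentiability of the data," *SIAM Journal on Control* 12 (1974) 229–236.

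[10] N.T.T. Huong and N.D. Yen, "Improperly efficient solutions in a class of vector optimization problems," arXiv:2008.00491.

[11] R. Janin, "Directional derivative of the marginal function in nonlinear programming," *Mathematical Programming Study* 21 (1984) 110–126.

[12] V. Jeyakumar and X.Q. Yang, "Convex composite multi-objective nonsmooth programming," *Mathematical Programming* 59 (1993) 325–343.

[13] E. Levin, J. Kileel and N. Boumal, "The effect of smooth parametrizations on nonconvex optimization landscapes," arXiv:2207.03512.

[14] D.H. Martin, "The essence of invexity," *Journal of Optimization Theory and Applications* 47 (1985) 65–76.

[15] K. Menger, "Untersuchungen über allgemeine Metrik," *Mathematische Annalen* 100 (1928) 75–163.

[16] S.K. Mishra and R.N. Mukherjee, "Generalized convex composite multi-objective nonsmooth programming and conditional proper efficiency," *Optimization* 34 (1995) 53–66.

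[17] T. Rapcsák, "On pseudolinear functions," *European Journal of Operational Research* 50 (1991) 353–360.

[18] L.V. Reddy and R.N. Mukherjee, "Composite nonsmooth multiobjective programs with V-ρ-invexity," *Journal of Mathematical Analysis and Applications* 235 (1999) 567–577.

[19] L.P. Tang and K.Q. Zhao, "Optimality conditions for a class of composite multiobjective nonsmooth optimization problems," *Journal of Global Optimization* 57 (2013) 399–414.

[20] A.W. Tucker, "Dual systems of homogeneous linear relations," in: H.W. Kuhn and A.W. Tucker, eds., *Linear Inequalities and Related Systems* (Princeton University Press, Princeton, NJ, 1956) pp. 3–18.

[21] D.E. Wulbert, "Uniqueness and differential characterization of approximations from manifolds of functions," *American Journal of Mathematics* 93 (1971) 350–366.
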